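# The Value of Meal Preview in the Bergman Minimal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest glucose peak achievable without hypoglycaemia is a benchmark for insulin controllers, but it depends on all future meals. We study how closely a safe controller which sees a time $H$ ahead can approach it in the Bergman minimal model. Meals and pump rate are bounded, and glucose starts at its lower limit. For all parameter values, the worst-case excess is at least of order $H^{-2}$. This order is attained if meals are sufficiently small, or if the pump can match the largest meal rate and insulin is sufficiently fast. In these two regimes, an achievable target above the lower limit, given in advance, can be met with exponentially small error. If the pump limit, and then the meal bound, are sufficiently large, the excess over the benchmark does not tend to zero at all. The thresholds are not explicit.

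## I. Introduction

People with type one diabetes depend on external insulin, which acts slowly and cannot be withdrawn. An artificial pancreas must therefore commit insulin before it knows all the meals on which that insulin will act.

We study this difficulty in the Bergman minimal model, in the form used in [1], [6]:

$$\dot z=-dz+dku,\quad \dot y=-cy+cz,\quad \dot x=-ax+aby,\quad \dot g=-(G+x)g+w. \tag{1}$$

All constants are positive, and:

- $u\in[0,U]$ is the insulin delivery rate;
- $z,y,x$ are subcutaneous insulin, plasma insulin and insulin effectiveness;
- $g$ is plasma glucose, which must not fall below $\lambda$;
- $w\in[E,W]$, the *meal*, is endogenous production $E$ plus absorption from food.

Limits on the performance of bolus inputs were established in [4], [5]. Townsend, Seron and their co-authors [1]–[3] characterised the pulse which minimises the glucose peak through the interlacing of maxima and minima. In [1] this optimum is suggested as a measure of artificial pancreas algorithms. It is, however, computed from the whole of $w$. We ask whether a controller with finite preview can approach the optimum, taken here over all inputs in $[0,U]$.

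Let $R(H)$ be the least worst-case excess over the optimal peak that a safe controller with preview $H$ can guarantee. Starting from the steady state $g=\lambda$, we prove the following.

1. For all parameters and all $W>E$, $R(H)$ is at least a constant times $H^{-2}$ (Theorem 5).
2. Suppose $W-E$ is sufficiently small, or $W<\lambda(G+bkU)$ and insulin is sufficiently fast. Then $R(H)$ has order exactly $H^{-2}$. Moreover, given a target $\bar\gamma>\lambda$, one controller meets it to within $O(e^{-\kappa H})$ for every meal for which any input meets it (Theorem 15).
3. If $U$, and then $W$, are sufficiently large, $R(H)$ is bounded away from zero (Theorem 6).

The model forgets its past exponentially fast, so these results do not come from slow dynamics. They come from the timing of pulses. Slowing a pulse train by a fraction $\varepsilon$ can gain a glucose margin of order $\varepsilon$. After time $H$ the pulses have drifted by $\varepsilon H$, at a cost of order $(\varepsilon H)^2$. A later meal may require that drift to be absent. The gain and the cost balance at $\varepsilon\asymp H^{-2}$.

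Existing results on preview concern other criteria. Regret bounds for summed costs follow from decaying sensitivity estimates [7], and convergence of $H_\infty$ preview controllers is studied in [8]. For linear systems, robust controlled invariant sets converge exponentially with preview [9]. Those sets guard against all disturbances at once, whereas our benchmark is chosen separately for each meal. We assume no convexity, strict feasibility or regularity of active constraints.

Our lower bounds extend the crossing argument of [1]. The upper bounds use classical zero counting for splines [11]. Related alternation arguments appear in [10], and exponential decay in spline interpolation goes back to [12]. The weights in Proposition 13 follow the localisation method of [13], and Lemma 14 is adapted from Afek and Gafni [14].

### Notation

We write $D=\mathrm d/\mathrm dt$, $\mathcal P=(D+a)(D+c)(D+d)$ and $\mathcal L=(a-D)(c-D)(d-D)$. The function $K$ is the impulse response of $acd/\mathcal P$, a probability density on $(0,\infty)$. A subscript, as in $x_u$, names the input producing a response.

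## II. Assumptions and Preliminaries

Inputs and meals are measurable, and $W>E$. We assume that the basal rate $\bar u=(E/\lambda-G)/(bk)$ lies in $(0,U)$. The system starts in the corresponding steady state, with $g(0)=\lambda$.

**Definition 1 (Safe Input).** An input is *safe* for $w$ if $g\ge\lambda$ for all time. Its peak is $\gamma(u,w)=\sup_t g(t)$. The least peak of a safe input is $\gamma^*(w)$.

**Definition 2 (Regret).** A *controller with preview $H$* assigns a safe input $\pi(w)$ to every meal $w$, so that $\pi(w)|_{[0,t]}$ depends only on $w|_{[0,t+H]}$. Taking infima over such controllers, set

$$R(H)=\inf_\pi\sup_w\,[\gamma(\pi(w),w)-\gamma^*(w)],$$

$$R_{\bar\gamma}(H)=\inf_\pi\sup_{\gamma^*(w)\le\bar\gamma}[\gamma(\pi(w),w)-\bar\gamma]_+ .$$

By rescaling we take $b=k=\lambda=1$, so $\bar u=E-G$. Put $q=\log g$. Then

$$\dot q=we^{-q}-G-x .$$

All states are bounded and $g\ge E/(G+U)$, so errors in $g$ and in $q$ are comparable.

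For inputs $m,u$ and a common meal, put $\delta=q_u-q_m$, $\xi=x_m-x_u$ and $f=acd(m-u)$. Then

$$\mathcal P\xi=f,\qquad \dot\delta+\alpha_u\delta=\xi,\qquad \alpha_u=w\,\frac{e^{-q_m}-e^{-q_u}}{q_u-q_m}. \tag{2}$$

The coefficient $\alpha_u$, extended continuously where $q_u=q_m$, lies between positive constants. Hence responses are monotone in the input and forget the past exponentially. On bounded intervals, weak\* convergence of inputs gives uniform convergence of responses. The minima used below are therefore attained.

**Lemma 3.** *There is a constant $C$ such that the following holds for small $\varepsilon$. If $q_u\ge0$ on $[0,1]$ and $q_u\ge-\varepsilon$ always, then $(1-C\varepsilon)u$ is safe and raises $q$ by $O(\varepsilon)$.*

*Proof.* Let $v=(1-\vartheta)u$. By (2), $0\le q_v-q_u=O(\vartheta)$. If $v$ is unsafe, there is $t>1$ with $q_v(t)<0$ and $\dot q_v(t)<0$. Then $x_v(t)>\bar u$, so $(K*u)(t)\ge\bar u\int_0^1K$. As $K*u$ is nonnegative and Lipschitz, (2) gives $q_v(t)-q_u(t)\ge\vartheta/C$. This is impossible for $\vartheta=C\varepsilon$. ∎

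**Lemma 4.** *Suppose that on an interval $I$ the input $m$ consists of $n+1$ pulses of height $U$, separated by $n$ gaps on which $m=0$. For any $u$, the function $\xi$ cannot take the signs $+,-,\dots,+,-$ at $2n+4$ successive points of $I$. If $I$ begins at the initial time, it cannot take the signs $-,+,\dots,-$ at $2n+1$ successive points.*

*Proof.* If $F(t)\le0\le F(t')$, where $t<t'$ and the values are not both zero, then $\dot F+\alpha F>0$ on a subset of $(t,t')$ of positive measure. The same holds with signs reversed.

Apply this to the three factors of $\mathcal P$, using the zero initial state in the second case. In both cases $f$ takes the signs $-,+,\dots,-$ on $2n+1$ successive sets of positive measure. But $f$ can be positive only on pulses and negative only in gaps. This would require $n+1$ gaps. ∎

## III. Limitations of Finite Preview

### A. Meals of Any Size

**Theorem 5.** *For all parameter values there is $c_*>0$ such that $R(H)\ge c_*H^{-2}$ for all $H\ge1$.*

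*Proof.* **Part 1: a periodic train.** Fix $\bar u<x_0<\min\{U,W-G\}$. Let $m_0$ consist of pulses of height $U$ and length $\ell x_0/U$, centred at the multiples of $\ell$. Let $X$ be its periodic response and $h=G+X$. With $\mathcal P'$ the formal derivative of $\mathcal P$, define $\ell$-periodic functions by

$$(D+h)\delta_0=\dot X,\qquad \mathcal PX_1=\mathcal P'\dot X,\qquad (D+h)\delta_1=\delta_0+X_1 .$$

Let $Y$ be the $1$-periodic function of mean zero with $Y''''(\tau)=m_0(\ell\tau)-x_0$. It is even, and $Y'''>0$ on $(0,\frac12)$. Thus $Y'$ changes sign at $0$ and $\frac12$, and $Y(0)>0>Y(\frac12)$. On the central pulse, $Y'=A\tau^3-B\tau$ with $A,B>0$.

In the variable $\tau=t/\ell$, and after division by $acd$, we have uniformly as $\ell\to0$

$$\ell^{-3}(X-x_0)\to Y',\quad \ell^{-3}X_1\to3Y',\quad \ell^{-3}\delta_0\to Y',\quad \ell^{-4}\delta_1\to4Y .$$

The first two limits follow from Fourier series, and the equation for $X$ gives convergence of three derivatives in the first. The other two follow by integration, since the means of $\delta_0,\delta_1$ are $O(\ell^6)$. Indeed, $h\delta_0$ has mean zero, $h\delta_1$ has the same mean as $\delta_0$, and $h$ is constant up to $O(\ell^3)$.

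For small $\ell$ we may therefore choose zeros $\tau_j$ of $\delta_0$ near $j\ell/2$, periodically, with $(-1)^j\delta_1(\tau_j)>0$.

**Part 2: a reference input.** Choose $N_0$ with $AN_0^2>B$, and let $T=n\ell$ be large. We move the initial time to a fixed negative time. Let $m=m_0$ on $[0,T]$, and let $m=U$ on $[-N_0\ell,0]$ and $[T,T+N_0\ell]$. This gives $n+1$ pulses. Afterwards let $m=x_0$.

We arrange that the insulin state on $[0,T]$ is the periodic one. The state required at $-N_0\ell$ is within $O(\ell)$ of $(x_0,x_0,x_0)$. It is reached by holding $m=x_0$ for a long fixed time, then steering for one unit of time with $m$ near $x_0$. For small $\ell$, we have $x_m\ge\bar u$ throughout, and after the first unit of time $x_m$ stays in a compact subset of $(\bar u,W-G)$.

Consider the linear system

$$\mathcal P\xi=f,\qquad \dot\delta+(G+x_m)\delta=\xi. \tag{3}$$

Continue its solution $(\dot X,\delta_0)$ along the first and last pulses with $f=0$. The scaled second component is close to $A\tau^3-B\tau$, with $\tau$ measured from $0$ or $T$. Fix $\ell$ small. Keep $\tau_0,\dots,\tau_{2n}$, and choose

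$$\tau_{-2}<\tau_{-1}<\tau_0,\qquad \tau_{2n}<\tau_{2n+1}<\tau_{2n+2}$$

in these two pulses. We choose them so that the continuation is negative at $\tau_{-2},\tau_{2n+1}$ and positive at $\tau_{-1},\tau_{2n+2}$.

**Part 3: two meals.** Put $s=c_0/T$ and $\rho=C_0s$. We choose $C_0$ large, then $c_0$ small, then $T$ large. A number $\varepsilon\asymp T^{-2}$ is specified in Part 4.

Prescribe a piecewise linear $q_m$ as follows. It rises from $0$ to $\rho/2$ in the first unit of time. At odd $\tau_j$ it equals $0$. At even $\tau_j$ it equals $\rho-\varepsilon$ if $\tau_j\le T/2$, and $\rho$ otherwise. It is linear between these times, and is joined to the constant $\rho/2$ by unit ramps on either side.

This is the response of $m$ to the meal $w_2=e^{q_m}(\dot q_m+G+x_m)$. Define $w_1$ in the same way, omitting $\tau_{2n+1}$ and $\tau_{2n+2}$. For large $T$ both meals lie in $[E,W]$, and they agree up to $\tau_{2n}$.

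**Part 4: two better inputs.** Let $S$ be a fixed smooth function with $S(0)=1$, and put $\sigma(t)=rS(t/T)$, where $0<r\le s$. Form $u$ by delaying each switch of $m$ at a time $t\in(0,T)$ by $\sigma(t)$. The pair

$$(\sigma\dot X-\dot\sigma X_1,\ \sigma\delta_0-\dot\sigma\delta_1)$$

solves (3) with $f=acd\,\sigma\dot m_0$, up to errors $O(r/T^2)$. System (3) is controllable on every interval. We add an input $O(r)$ on the steering interval, so that the solution of (3) has the state of this pair at time $0$.

For either meal, $\alpha_u=G+x_m+O(s)$. Replacing the displaced switches by impulses changes the state by $O(r^2)$. Exponential stability therefore gives

$$\delta=\sigma\delta_0-\dot\sigma\delta_1+O(rs+r/T^2)\quad\text{on }[0,T].$$

Consequently, for some $c_1>0$,

$$(-1)^j\delta(\tau_j)\le-c_1r/T \tag{4}$$

for $0\le j\le2n$ wherever $S'\ge1$. By Part 2, (4) also holds for $j=-2,-1$, and for $j=2n+1,2n+2$ if $S(1)<0$.

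Everywhere $|\delta|+|\dot\delta|=O(r)$, with a constant independent of $C_0$. For large $C_0$, the function $q_u$ is thus monotone on each sloping piece of $q_m$ and lies in $[\rho/4,3\rho/4]$ on the flat pieces. It suffices to check its values at the $\tau_j$.

For $w_1$, take $S(t)=1+t$ and $r=s$. Put $\varepsilon=c_1s/(2T)$. The resulting input is safe and has $q\le\rho-2\varepsilon$.

For $w_2$, take $S(1)<0$, $S'\ge1$ on $[\frac13,1]$, and $r=c_2s$. On $[0,T/3]$ we have $\delta(\tau_j)=O(r/T)$. Multiply the input there by $1-Cr/T$, with $C$ large enough to restore safety at the odd $\tau_j$. This raises $q$ by $O(r/T)$, and by an exponentially small amount after $T/2$. For small $c_2$, the resulting input is safe and has $q\le\rho-\varepsilon'$, where $\varepsilon'\asymp T^{-2}$.

**Part 5: the controller.** Take $T=n\ell\asymp H$ with $T\ge4H$, and let $u=\pi(w_2)$. Safety gives $\delta\ge0$ at odd $\tau_j$. If $\delta<0$ at all even $\tau_j$, then (2) gives $\xi$ the first sign pattern excluded by Lemma 4. So $q_u\ge q_m$ at some even $\tau_j$.

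If $\tau_j\le T/2$, the controller has the same response at that time for $w_1$, and exceeds the optimal value of $\sup q$ for $w_1$ by at least $\varepsilon$. Otherwise it exceeds that for $w_2$ by at least $\varepsilon'$. This proves the bound for large $H$, and $R$ is nonincreasing. ∎

### B. Large Meals

For large meals there can be two distinct ways to survive a fast. One uses the glucose remaining from the preceding peak. The other delays the next pulse. A controller which has chosen the second cannot return to the first without raising the peak.

**Theorem 6.** *Fix all parameters except $U$ and $W$. For every sufficiently large $U$ there is $W_0$ such that $\inf_HR(H)>0$ whenever $W\ge W_0$.*

*Proof.* Let $K_\sigma$ be the convolution of $K$ with the indicator of $[\sigma,1+\sigma+|\sigma|^{3/2}]$. The function $K_0$ increases on $[0,1]$ and attains its maximum at some $t_*>1$. For small $\sigma\ne0$ we have $K_\sigma(t_*)>K_0(t_*)$, since the gain from widening exceeds the $O(\sigma^2)$ effect of the shift.

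Put $A(\sigma)=\int_{-\infty}^{1/2}K_\sigma$ and $B(\sigma)=\int_{t_*}^\infty K_\sigma$. Then

$$A'(0)=-K_0(\tfrac12)<0,\qquad (A+B)'(0)=K_0(t_*)-K_0(\tfrac12)>0 .$$

Choose $\sigma_1,\varepsilon>0$ with $A(\sigma_1)<A(0)$ and $K_0(t_*)<(1-4\varepsilon)K_{\sigma_1}(t_*)$. Next choose $\sigma_2<0$ with $K_{\sigma_2}>K_0$ at $t_*$ and at $\frac34$, and choose $M_1<M$, such that

$$A(\sigma_1)<M_1<A(0),$$

$$A(\sigma_2)+\max\{B(\sigma_2),(1-\tfrac\varepsilon2)B(0)\}<M<A(0)+B(0).$$

Below, $\tau$ is small, then $T$ is large, then $U$ is large. These choices are independent of $n$, because $K$ decays exponentially.

Let $m=U$ on $[jT,jT+1]$ for $0\le j\le n$, and $m=0$ elsewhere. Write $X_u=K*u/U$, so that $0\le G+x_u-UX_u\le E$. Define

$$I_j=jT+[t_*-\tau,t_*]\quad(j<n),\qquad I_n=nT+[\tfrac34-\tau,\tfrac34],$$

and the fasts $F_j=[jT,jT+\frac12]$ for $1\le j\le n$. Put $Z=e^{UM}$, $Z_0=(1-\varepsilon)Z$, and $Z_j=Z$ for $j\ge1$.

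Let $w_2=Z_jUX_m$ on $I_j$, $w_2=E$ on the fasts, and $w_2=e^{UM_1}$ elsewhere. Define $w_1$ in the same way with $I_n$ omitted. Both are at most $W_0=UZ$.

*Two safe inputs.* Let $u_1$ replace every pulse of $m$ by one of type $\sigma_1$. Let $u_2$ multiply the first pulse by $1-\varepsilon/2$ and replace the others by pulses of type $\sigma_2$. Since $g\le\max\{1,\sup w/(G+x)\}$,

$$\gamma(u_1,w_1)\le(1-3\varepsilon)Z,\qquad \gamma(u_2,w_2)\le(1-2\varepsilon')Z$$

for some $\varepsilon'>0$ independent of $U$ and $n$.

Outside the fasts $w\ge G+U$, so $g$ cannot cross below $1$. For $u_1$, each fast begins with $g\ge e^{UM_1}/(2G+2U)$, and $\int_{F_j}X_{u_1}$ is below $M_1$ by a fixed amount. For $u_2$, glucose at the end of $I_{j-1}$ is at least a fixed multiple of $Z$. The integral of $X_{u_2}$ from there to the end of $F_j$ is below $M$ by a fixed amount. Both inputs are therefore safe for large $U$.

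*No input does well on both.* Suppose $u$ is safe for $w_2$, with $g\le(1-2\varepsilon)Z$ on $I_0$ and $g\le(1-\varepsilon')Z$ everywhere. If $X_u\le X_m$ throughout $I_j$, then

$$\dot g\ge UX_m(Z_j-g)-EZ$$

there. The right side is at least a fixed multiple of $UZ$, which is impossible for large $U$.

If $X_u\ge X_m$ from the end of $I_{j-1}$ to the end of $F_j$, then

$$g(jT+\tfrac12)\le Ze^{-U(A(0)+\int_{t_*}^TK_0)}+G^{-1}e^{U(M_1-A(0))}+O(1/U)<1,$$

which is also impossible. Thus $\xi$ has the second pattern excluded by Lemma 4.

Given $H$, take $nT>H+t_*$. The controller's responses to the two meals agree on $I_0$. Its regret is therefore at least $\min\{\varepsilon,\varepsilon'\}Z$. ∎

## IV. Joining Inputs

For the upper bounds we must pass from one planned input to another while almost preserving a glucose range. The obstruction is an adjoint function, which turns out to be a spline with the largest possible number of zeros.

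### A. Extremal Splines

Fix *nodes* $t_0<\dots<t_{n+1}=T$, *cells* $I_j=(t_j,t_{j+1})$, and a bounded function $\alpha$. Zeros are counted in $[t_0,T)$, with multiplicity up to three.

**Definition 7 (Extremal Spline).** A *spline* is a $C^2$ function $\phi$ with a triple zero at $T$, such that $p=\mathcal L\phi$ is a constant multiple of $\exp\int\alpha$ on each cell. It is *extremal* if it vanishes on no interval and has $n$ zeros.

The splines form a space of dimension $n+1$. We write $\phi_1=(d-D)\phi$ and $\phi_2=(c-D)\phi_1$.

**Lemma 8.** *Let $F$ have a bounded third derivative and a triple zero at $T$, and vanish on no interval. If $[t_0,T]$ splits into $i+1$ intervals on which $\mathcal LF$ does not change sign, then $F$ has at most $i$ zeros.*

*Proof.* Suppose there are zeros $s_0\le\dots\le s_i$, and append $T$ three times. Rolle's theorem, applied with exponential weights, gives zeros $s_j'\in[s_j,s_{j+1}]$ of $F_1$ and zeros $\sigma_j\in[s_j',s_{j+1}']$ of $F_2$.

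Between distinct zeros, choose the new zero at a nonzero extremum of the weighted function. Then $\sigma_0<\dots<\sigma_{i+1}=T$, and $F_2$ is not identically zero between consecutive $\sigma_j$. Hence $\mathcal LF$ takes both signs in each of $i+1$ disjoint open intervals, a contradiction. ∎

In particular, for an extremal spline $p$ is nonzero and alternates in sign from cell to cell.

**Lemma 9.** *Let $\phi$ be extremal and let $\tilde\alpha$ be bounded. The splines for $\tilde\alpha$ which vanish at the zeros of $\phi$, with multiplicity, form a line. It is spanned by an extremal $\tilde\phi$ such that $\tilde\phi$ and $\mathcal L\tilde\phi$ have the signs of $\phi$ and $p$.*

*Proof.* A nonzero $\tilde\phi$ exists by dimension. If $\mathcal L\tilde\phi/p$ were positive on one cell and nonpositive on another, $\tilde\phi-l\phi$ would contradict Lemma 8 for small $l>0$. So we may take this ratio positive everywhere.

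Two independent solutions would have a nonzero combination with ratio zero on a cell, which proves uniqueness. Finally, $\tilde\phi+l\phi$ has no further zeros for any $l\ge0$. ∎

Extend a spline by zero beyond $T$, and let $\nu$ have mass $p(t_j-)-p(t_j+)$ at $t_j$, for $j\ge1$. Suppose that

$$\mathcal P\xi=f,\qquad \dot\delta+\alpha\delta=\xi+\beta .$$

With $\xi_1=(D+a)\xi$ and $\xi_2=(D+c)\xi_1$, differentiation gives

$$J:=\phi\xi_2+\phi_1\xi_1+\phi_2\xi+p\delta,\qquad \mathrm dJ=(\phi f+p\beta)\,\mathrm dt-\delta\,\mathrm d\nu . \tag{5}$$

### B. Local Estimates

The next lemma bounds $J$ by the terms in its derivative. Its constants do not depend on how close the nodes are.

Take $t_0=0$ and $T>L$. Let $\Gamma$ be the measure $(|\phi f|+|p\beta|)\,\mathrm dt+|\delta|\,\mathrm d|\nu|$ on $[0,T]$, together with an atom at $0$ of mass

$$(|\xi|+|\xi_1|+|\xi_2|+|\delta|)(0)\,\sup_{[0,1]}(|\phi|+|p|).$$

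Put

$$\hat\Gamma(t)=\int e^{-\kappa|t-\min(s,L)|}\,\mathrm d\Gamma(s),\qquad P(t)=\sup_{|s-t|\le4}|p(s)| .$$

**Lemma 10.** *Suppose $a,c,d,|\alpha|\le\Lambda$, $|f|\le1$, $\phi$ is extremal, and every cell meets $[0,L]$ in length at most one. There are $\kappa,N,C>0$, depending only on $\Lambda$, such that the following hold at each $t\in[N,L-N]$ which is not a node.*

*(a) For every $A\ge1$,*

$$|J(t)|\le C\big(A\hat\Gamma(t)+P(t)/A\big).$$

*If the cells meeting $[t-4,t+4]$ have length at least $2/A$, then $P(t)$ may be replaced by $|p(t)|$.*

*(b) There is $\omega(t)$, depending only on $\phi$, with $C^{-1}\operatorname{dist}(t,\text{nodes})^3\le\omega(t)\le1$ and*

$$|p(t)\delta(t)-\omega(t)J(t)|\le C\hat\Gamma(t).$$

*Proof.* We may assume the zeros of $\phi$ are simple. Indeed, its $n$ zero conditions are independent by Lemma 9. Splitting multiple zeros and using divided differences gives extremal splines with simple zeros which converge to $\phi$. The estimates pass to the limit, along a subsequence for $\omega(t)$.

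**Part 1: $p$ controls the lower derivatives.** The construction in Lemma 8 gives zeros $\sigma_j$ of $\phi_2$ with $\sigma_{j-1}<t_j<\sigma_j$. The interval $[\sigma_{j-1},\sigma_{j+1}]$ contains $I_j$ and a zero of each of $\phi$ and $\phi_1$.

Suppose $I_j$ meets $[3,L-3]$, and let $P_j=\sup_{I_j}|p|$. Since $\phi_2(\sigma_j)=0$, we have $|\phi_2|\le CP_j$ on $I_j$. Also $e^{-at}\phi_2$ is monotone on each cell and vanishes at $\sigma_{j\pm1}$. Integrating,

$$|\phi|+|\dot\phi|+|\ddot\phi|\le CP_j\ \text{ on }[\sigma_{j-1},\sigma_{j+1}],\qquad \int_{\sigma_{j-1}}^{\sigma_{j+1}}|p|\le CP_j . \tag{6}$$

In particular, these three derivatives are bounded by $C|p|$ on $[3,L-3]$.

Call a smooth $\theta>0$ *slow* if it is constant on $[0,3]$ and on $[L-3,T]$, and its first three derivatives are bounded by $\kappa_0\theta$. For small $\kappa_0$, (6) gives

$$\theta/2\le\mathcal L(\theta\phi)/p\le2\theta .$$

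Slow functions can grow or decay at a fixed exponential rate on $[3,L-3]$.

We construct two auxiliary splines $F$. For each, put $Q=F/\phi$ and $r=\mathcal LF/p$. The step function $r$ has first value $r_0$ and last value $r_n$. The ratio $Q$ is continuous at common zeros, and equals $r_n$ near $T$. Each solution of $Q=\theta$ in $[0,T)$ counts as an additional zero of $F-\theta\phi$. A number $l$ is called *generic* if it is not a value of $r$.

**Part 2: removing a zero.** Let $t\in I_j$ and choose a zero $s_*\in[\sigma_{j-1},\sigma_{j+1}]$ of $\phi$. Choose a spline $F$, independent of $\phi$, which vanishes at the other $n-1$ zeros.

For generic $l$, Lemma 8 applied to $F-l\phi$ shows that $r-l$ changes sign at most once. Thus $r$ is monotone, and we normalise $r_0=0$, $r_n=1$. For generic $l\in(0,1)$ there is no additional zero. By Lemma 9, $Q$ has a simple pole at $s_*$. Continuity now gives $Q\le0$ to its left and $Q\ge1$ to its right.

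In particular $Q$ takes the value $2$, so $2\phi-F$ is extremal. Part 1 then bounds $F,\dot F,\ddot F$ by $C|p|$ on $[3,L-3]$.

Let $\chi$ be a fixed smooth cutoff of $s-s_*$, equal to it for $|s-s_*|\le1$ and zero for $|s-s_*|\ge2$. Then $\chi F$ vanishes at all $n$ zeros and $|\mathcal L(\chi F)|\le C|p|$. For $|l|>C$, Lemma 8 allows $\chi F-l\phi$ no further zero. Hence

$$|Q(s)|\le C/|s-s_*|\qquad(|s-s_*|\le1). \tag{7}$$

For slow $\theta$, the image of $F+\theta\phi$ under $\mathcal L$ has the sign of $p$. So $-Q=\theta$ has at most one solution. Choose $\theta(s_*-1)$ above the bound in (7), with $\theta$ decaying exponentially to the left. One solution lies in $(s_*-1,s_*)$, so $-Q<\theta$ on $[0,s_*-1]$. The same argument applies to $Q-1$ on the right, using $\phi-F+\theta\phi$.

Write $\hat r=r_0$ to the left of $t$ and $\hat r=r_n$ to its right. For $|s-s_*|\ge1$ we have proved

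$$|Q(s)-\hat r(s)|\le Ce^{-\kappa|t-\min(s,L)|}. \tag{8}$$

**Part 3: adding a node.** Now allow an extra node at $t$. Choose $F$, independent of $\phi$, vanishing at all $n$ zeros. By Lemma 9, $r$ jumps at $t$. Normalise $r(t+)-r(t-)=1$.

For generic $l$, Lemma 8 shows that $r-l$ changes sign at no more than one old node, and does so only if it also changes sign at $t$. Therefore $r$ takes values in $[r(t-),r(t+)]$, is nonincreasing on each side of $t$, and satisfies $r_0\le r_n$.

For generic $l\notin[r_0,r_n]$, there is no additional zero of $F-l\phi$. Thus $r_0\le Q\le r_n$, and $\omega:=r_n-r_0$ lies in $(0,1]$.

On $I_j$ we have $|F-r_0\phi|\le C\omega|p(t)|$. On one of its two parts, $|r-r_0|\ge\frac12$. Integrating $\mathcal L(F-r_0\phi)$ against a smooth bump in that part gives the stated lower bound for $\omega$.

Choose a slow $\theta$ which is at most $\omega/4$ on $[t,T]$, equals $2\omega$ at a fixed distance to the left of $t$, and decays exponentially further left. The image of $F-r_0\phi-\theta\phi$ under $\mathcal L$ has $n+1$ sign changes. So $Q-r_0-\theta$ has at most one zero. It is positive near $T$ and negative where $\theta=2\omega$. It is therefore negative everywhere further left.

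On the right, use the reflected choice of $\theta$. Again $r_n-Q-\theta$ has at most one zero. It is negative both where $\theta=2\omega$ and near $T$, so it is nonpositive between them. This proves (8) for the second spline, now for all $s$.

**Part 4: decay of $r$.** For either spline, take $3\le s\le t-5$ with $r(s)\ne r_0$, and a generic $l$ between $r(s)$ and $r_0$. Then $F-l\phi$ already has all the zeros permitted by Lemma 8. On $[s,s+2]$ we have $|r-l|\ge|r(s)-l|$.

Let $\chi$ be a fixed smooth bump in this interval with $\chi(s+1)=1$. By (6), adding $\vartheta\chi\phi$ preserves the signs of $\mathcal L(F-l\phi)$ whenever $|\vartheta|\le|r(s)-l|/C$. It therefore creates no zero, which gives $|r(s)-l|\le C|Q(s+1)-l|$.

Let $l\to r_0$, and argue likewise on the right using $[s-2,s]$. Together with (8), the bound $|r-\hat r|\le1$, and monotonicity near the ends, this gives

$$|r(s)-\hat r(s)|\le Ce^{-\kappa|t-\min(s,L)|}. \tag{9}$$

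**Part 5: integration.** Apply (5) to $F-r_0\phi$ on $[0,t)$ and to $F-r_n\phi$ on $(t,T]$. Since $p$ changes sign at each node, (9) bounds their atoms by the same exponential times $|\nu|$. Their derivatives at $0$ are bounded using (8), (9) and interpolation on $[0,1]$.

For the second spline, the difference of the two pairings at $t$ is $p\delta-\omega J$. This proves (b).

For the first spline the difference is $J(t)$, up to sign. By (7)–(9), all terms are bounded by $CA\hat\Gamma(t)$, except for the integral of $|Ff|$ over $|s-s_*|<1/A$. That integral is at most $CP(t)/A$.

Finally, suppose the nearby cells have length at least $2/A$, and let $|s-s_*|<1/A$. Then $s$ is at most two cells from $I_j$. The integral of $|p|$ from $I_j$ to the near end of the cell containing $s$ is at most $CP_j$. This follows from (6): if $s\in I_{j+2}$, then $\sigma_{j+1}$ lies in the second half of $I_{j+1}$, and the left side is symmetric.

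Thus $F,\phi$ and their first two derivatives are bounded by $CP_j$ at that end. On the cell containing $s$, $\mathcal L(F-r\phi)=0$ and $0\le r\le1$. Hence $|F(s)|\le|\phi(s)|+CP_j$. The remaining integral is at most $C\hat\Gamma(t)+CP_j/A$, completing (a). ∎

### C. Amalgamation

We consider two regimes, stated in the original units.

- **(S) Small meals.** All parameters except $W$ are fixed, and $W-E$ is sufficiently small.
- **(F) Fast insulin.** $W<\lambda(G+bkU)$ and $(a,c,d)=(a_0,c_0,d_0)/\epsilon$, where everything else is fixed and $\epsilon$ is sufficiently small.

**Lemma 11.** *In each regime there is $\Lambda\ge1$ with the following property. Given $\eta>0$, the threshold in (S) or (F), a number $\mu>0$ and the unit of time can be chosen so that:*

1. *$a,c,d\le\Lambda$ and $G,U,W,\mu\le\eta$;*
2. *a controller without preview keeps $0\le q\le\mu$;*
3. *no input equals $0$ throughout, or $U$ throughout, an interval of length $\frac14$ on which $-4\mu\le q\le5\mu$.*

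*Proof.* In (S), use $\bar u$ and $\mu=\log(W/E)$. We have

$$\mathcal P(we^{-q}-E-\dot q)=acd(m-\bar u).$$

Test this against a fixed nonnegative bump in an interval of length $\tau$. The left side is $O(\mu)$ in the stated range. The right side is bounded away from zero if $m\equiv0$ or $m\equiv U$. So this cannot happen once $\mu$ is small. Take $4\tau$ as the time unit, with $\tau$ small.

In (F), let $r=(w-E)1_{[\epsilon,\infty)}$ and $u=\bar u-C\epsilon+r$. This lies in $[0,U]$ for small $\epsilon$. Put $S(t)=\int_t^\infty K$ and $F=S*r$, so $0\le F=O(\epsilon)$. With $h=G+x$,

$$(D+h)(g-1-F)=(w-E)1_{[0,\epsilon)}-hF+C\epsilon(1-S).$$

For large fixed $C$ the right side is nonnegative, because $F=0$ on $[0,\epsilon]$ and $1-S$ is bounded below afterwards. Thus $0\le g-1=O(\epsilon)$, and we take $\mu=O(\epsilon)$.

After time $O(\epsilon)$ at either input limit, $|\dot q|$ is bounded below in the stated range, with a fixed sign. The range is left after a further time $O(\epsilon)$. A large fixed multiple of $\epsilon$ is the required time unit. ∎

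**Definition 12 (Join).** An input is *$\rho$-feasible* on an interval if $0\le q\le\rho$ there. Let $u,v$ be $\rho$-feasible on the *window* $[s,s+2L]$. A *join* from $u$ to $v$ equals $u$ before $s$ and $v$ after $s+L$. Its *error* is the greatest distance of its $q$ from $[0,\rho]$ on the window. The least error is $\Delta(u,v)$.

**Proposition 13.** *In regime (S) or (F), for $0\le\rho\le\mu$ and all large $L$,*

$$\Delta(u,v)\le C'L^{-2}.$$

*For each $\rho\in(0,\mu]$ there are $C_\rho,\kappa_\rho>0$ such that, for all large $L$,*

$$\min\{\Delta(u,v),\Delta(v,u)\}\le C_\rho e^{-\kappa_\rho L}.$$

*The constants do not depend on $s,u,v$ or $w$, and $C'$ does not depend on $\rho$.*

*Proof.* Shift $s$ to $0$. Below, $C$ depends only on $\Lambda$, whereas $C'$ may depend on the whole model. We choose $\eta$ small in terms of $\Lambda$. In particular, $|f|\le1$ and $|\dot q|\le1$ for the responses considered.

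**Part 1: a crude join.** Take $m=(1-\theta)u+\theta v$, with $\theta$ rising linearly from $0$ to $1$ on $[0,L]$. Then $x_m=(1-\theta)x_u+\theta x_v+O(1/L)$.

The difference $q_m-(1-\theta)q_u-\theta q_v$ starts at zero. Its derivative is $w(e^{-q_m}-B)+O(1/L)$, where $e^{-\rho}\le B\le1$. Its modulus therefore cannot exceed $\rho+C'/L$. Hence $\Delta(u,v)\le2\mu$ for large $L$.

**Part 2: an extremal multiplier.** Suppose $\Delta(u,v)>0$. Minimise the error on a fine finite grid in $(0,2L]$, obtaining a join $m$ with grid error $\Delta$. We can ensure that $\Delta\ge\Delta(u,v)/2$ and that the full error of $m$ is at most $2\Delta\le4\mu$. Call a grid point *upper* if $q_m=\rho+\Delta$ and *lower* if $q_m=-\Delta$.

For a measure $\nu$ on the grid, put $\alpha_m=we^{-q_m}$ and

$$p(t)=\int_{(t,2L]}e^{-\int_t^s\alpha_m}\,\mathrm d\nu(s).$$

Let $\mathcal L\phi=p$, with zero data at $2L$. By (5), the derivative of $\int q\,\mathrm d\nu$ in the direction $m'-m$ is $acd\int_0^L\phi(m-m')$.

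The minimax theorem, applied to the derivatives of the finitely many active constraints, gives $\nu$ with $\|\nu\|=1$. It is supported on the upper and lower points, is nonnegative on the former and nonpositive on the latter, and satisfies

$$m=U\text{ where }\phi>0,\qquad m=0\text{ where }\phi<0 \tag{10}$$

almost everywhere on $[0,L]$. These multipliers form a compact convex set. Choose an extreme point, and let $T$ be its last atom.

If $\phi$ vanished on an interval separating two nonzero parts, $\nu$ would split into two multipliers. So $\phi$ is a spline on some $[t_0,T]$ and vanishes on no subinterval. Either $t_0=0$, or $t_0$ is the first atom and $\phi=0$ to its left.

This spline is extremal. Otherwise an independent spline $F$ would vanish at all its zeros, with multiplicity. Then $|F|$ is bounded by a multiple of $|\phi|$. At a triple zero this holds because $p$ is nonzero on each adjacent cell. Small perturbations $\phi\pm\vartheta F$ would give multipliers after normalisation, contradicting the choice of an extreme point.

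For $i\in\{u,v\}$, let $\delta_i,f_i,\alpha_i$ be as in (2), and let $J_i$ be the pairing (5). By (10) and feasibility,

$$\mathrm d\Pi_i:=\phi f_i\,\mathrm dt-\delta_i\,\mathrm d\nu\ \ge\ \Delta\,\mathrm d|\nu| . \tag{11}$$

This holds on $[0,L]$ for $u$, and on $[0,2L]$ for $v$. By Lemma 9 we may change $\alpha$ while keeping all these signs.

If $t_0>0$, use $\alpha_v$. Then $J_v$ vanishes before $t_0$ and after $T$, contradicting (11). If $T\le L$, use $\alpha_u$ and $J_u(0)=0$ to reach the same contradiction. Thus $t_0=0$ and $T>L$.

A cell contains at most three zeros of $\phi$. By (10) and Lemma 11, it meets $[0,L]$ in length at most one. The atoms alternate between upper and lower points, so their spacing is at least $\rho+2\Delta$. This number also bounds $|\delta_i|$.

**Part 3: a weighted inequality.** Put $\mathcal M=[N,L-N]$. Use Lemma 9 to take $\alpha=\alpha_u$ before $\mathcal M$, $\alpha=\alpha_m$ on $\mathcal M$, and $\alpha=\alpha_v$ afterwards. Renormalise $\|\nu\|=1$.

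The sources in (5) are $\beta_i=(\alpha-\alpha_i)\delta_i$. On $\mathcal M$ they satisfy $|\beta_i|\le C\eta\delta_i^2$. Since $\alpha$ has a positive lower bound, $\int P$ and the total masses of the measures $\Gamma_i$ are at most $C'$.

Where $\delta_i(t)\ne0$, apply both parts of Lemma 10 with $A=C_1/|\delta_i(t)|$. The spacing bound permits the stronger form of (a). For large $C_1$, the term $C|p|/A$ can be absorbed, giving $|p|\delta_i^2\le C\hat\Gamma_i$. Hence

$$|p\beta_i|\le C\eta\hat\Gamma_i\quad\text{on }\mathcal M . \tag{12}$$

Let $\theta$ be Lipschitz and nondecreasing, equal to $0$ before $\mathcal M$ and $1$ after it. Put $\zeta_u=1-\theta$ and $\zeta_v=\theta$. Suppose that, for some $\varepsilon>0$,

$$\zeta_i(t)\le Ce^{\kappa|t-s|/2}(\zeta_i(s)+\varepsilon)\qquad(s,t\in[0,L]). \tag{13}$$

Define, summing over $i\in\{u,v\}$,

$$\mathcal G=\sum\int\zeta_i\,\mathrm d\Pi_i,\qquad \mathcal B=\sum\int\zeta_i|p\beta_i|\,\mathrm dt,\qquad \mathcal D=\sum\int_{\mathcal M}(\zeta_i+\varepsilon)\hat\Gamma_i\,\mathrm dt .$$

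By (11), $\mathcal G\ge\Delta$. Write $J=J_u-J_v$. Integrating (5) by parts gives $\mathcal G\le\mathcal B+\int\dot\theta J$.

Our choice of $\alpha$ makes $\zeta_i\beta_i$ vanish outside $\mathcal M$, so (12) gives $\mathcal B\le C\eta\mathcal D$. Fubini's theorem and (13) give $\mathcal D\le C(\mathcal G+\mathcal B)+C'\varepsilon$. The atoms at $0$ cause no difficulty, because the initial difference is zero for $u$ and $\zeta_v(0)=0$. For small $\eta$ these inequalities yield

$$\Delta+\mathcal D\le C\int\dot\theta J\,\mathrm dt+C'\varepsilon . \tag{14}$$

**Part 4: the quadratic bound.** On $\mathcal M$ take

$$\theta(t)=\sin^2\frac{\pi(t-N)}{2(L-2N)},\qquad\varepsilon=L^{-2}.$$

Then (13) holds and $\dot\theta\le C\sqrt{\zeta_i}/L$. Lemma 10(a), with $A=\max\{1,c_1L\sqrt{\zeta_i}\}$, gives

$$\dot\theta|J_i|\le Cc_1\zeta_i\hat\Gamma_i+\frac{C(\hat\Gamma_i+P)}{c_1L^2}.$$

For small $c_1$, the first term is absorbed by $\mathcal D$ in (14). Thus $\Delta\le C'L^{-2}$.

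**Part 5: the exponential bound.** Fix $\rho>0$ and a small $\eta_1$, depending on $\rho$. Call $t\in[N+3,L-N-3]$ *good* if

$$\hat\Gamma_u(t)+\hat\Gamma_v(t)<\eta_1J(t),$$

and *bad* otherwise.

Suppose the bad set has measure at least $L/4$. Let $\theta$ increase only on that set, at rate $\kappa_1(\min\{\theta,1-\theta\}+\varepsilon)$, until it reaches $1$. Choose $\varepsilon$ by

$$\frac2{\kappa_1}\log\Big(1+\frac1{2\varepsilon}\Big)=\frac L4 .$$

For $\kappa_1\le\kappa/2$, condition (13) holds. Also $\int\dot\theta J\le(\kappa_1/\eta_1)\mathcal D$. Taking $\kappa_1$ small in (14) gives $\Delta\le C'e^{-\kappa_1L/8}$.

Otherwise, if the asserted bound fails, both directions have bad sets of measure less than $L/4$. There is then a time $t$ which is good for both multipliers. We show that this is impossible.

Consider the multiplier for the join from $u$ to $v$. For $|s-t|\le3$, (5) and the definition of $\hat\Gamma_i$ give

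$$|J(s\pm)-J(t)|+\hat\Gamma_u(s)+\hat\Gamma_v(s)\le C\eta_1J(t).$$

At a node $t_j$ in this interval, (6) gives $|J(t_j+)|\le C'|p(t_j+)|\le C'|\nu(\{t_j\})|$. It follows that $|\delta_u(t_j)|+|\delta_v(t_j)|\le C'\eta_1$. The same holds for the reverse multiplier.

For small $\eta_1$, therefore, $q_u\ge3\rho/4$ at the nearby upper nodes of either multiplier, and $q_u\le\rho/4$ at their lower nodes. Any such upper and lower nodes are at least $\rho/2$ apart.

Put $\tau=\rho/20$. By Lemma 10(b), for small $\eta_1$,

$$p(s)\,(q_u-q_v)(s)>0$$

whenever $|s-t|\le3$ and $s$ is at least $\tau$ from the nodes. As $p>0$ precisely on cells ending at an upper node, $q_u-q_v$ is positive inside those cells and negative inside the others. For the reverse multiplier these signs are reversed.

Choose an upper node $t_j$ of the first multiplier with $|t_j-t|\le1$. Then $q_u-q_v$ is positive on $[t_j-5\tau,t_j-\tau]$ and negative on $[t_j+\tau,t_j+5\tau]$. The reverse multiplier has no lower node within $6\tau$ of $t_j$, and hence at most one node there.

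Pick a point in each of the two intervals at distance at least $\tau$ from the nodes of the reverse multiplier. The first lies in a cell ending at a lower node, and the second in a cell ending at an upper node. A lower node must lie between them, a contradiction. ∎

## V. Algorithm for Finite Preview

The exponential join is guaranteed in only one direction, and we cannot choose which. The following argument, adapted from [14], finds an input from which every other input is reachable in two windows.

**Lemma 14.** *Let $\to_1,\to_2$ be closed reflexive relations on a nonempty compact metric space. Suppose each relates every pair in at least one direction. Then there is $u$ such that every $v$ admits $v'$ with $u\to_1v'\to_2v$.*

*Proof.* For each $v$, the set of $u$ which reach $v$ in this way is closed. By the finite intersection property, it suffices to treat a finite set.

If the assertion fails, choose a sequence in which $u_i$ does not reach $u_{i+1}$. We claim that neither relation holds from $u_i$ to $u_j$ when $i<j$. Reflexivity gives this for $j=i+1$.

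For $j>i+1$, induction gives $u_{j-1}\to_1u_i$ and $u_j\to_2u_{i+1}$. Thus $u_i\to_2u_j$ would let $u_{j-1}$ reach $u_j$, and $u_i\to_1u_j$ would let $u_i$ reach $u_{i+1}$. This proves the claim. A repetition in the sequence now contradicts reflexivity. ∎

**Theorem 15.** *In regime (S) or (F), there are $c_*,C_*>0$ such that*

$$c_*H^{-2}\le R(H)\le C_*H^{-2}\qquad(H\ge1).$$

*In the same regimes, for each $\bar\gamma>\lambda$ there are $C_{\bar\gamma},\kappa_{\bar\gamma}>0$ such that*

$$R_{\bar\gamma}(H)\le C_{\bar\gamma}e^{-\kappa_{\bar\gamma}H}\qquad(H\ge0).$$

*Proof.* The lower bound is Theorem 5. Regret is bounded, so we need only consider large $H$. Let $s_n=2nL$, and call $[s_n,s_{n+1}]$ window $n$.

**Part 1: no target.** Take $L=H/4$ and proceed as follows.

1. Choose $v_n$ to minimise $\max q$ on $[0,s_{n+1}]$, subject to $q\ge0$ there. Call this minimum $\rho_n$.
2. On window $0$, apply $v_1$.
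3. On window $n\ge1$, apply an optimal join from $v_n$ to $v_{n+1}$, with $\rho=\rho_{n+1}$.

This uses preview $4L$, and $\rho_n\le\rho_{n+1}\le\log\gamma^*(w)\le\mu$.

For the time $L$ preceding $s_n$, the applied input equals $v_n$. Its state at $s_n$ is therefore exponentially close to that of $v_n$, so errors do not accumulate. By Proposition 13, $q$ always lies within $C'L^{-2}$ of $[0,\log\gamma^*(w)]$. Lemma 3 restores exact safety at the same order of cost.

**Part 2: a given target.** Put $\rho=\log\bar\gamma$. If $\rho\ge\mu$, use Lemma 11. Otherwise take $L=H/8$, and let $\mathcal F_j$ be the weak\* compact set of $\rho$-feasible inputs on $[0,s_{2j+2}]$.

Write $u\to_nv$ if $\Delta(u,v)\le C_\rho e^{-\kappa_\rho L}$ on window $n$. By compactness and Proposition 13, the relations $\to_{2j}$ and $\to_{2j+1}$ satisfy Lemma 14 on $\mathcal F_j$. Proceed as follows.

1. Choose $v_j\in\mathcal F_j$ as in Lemma 14.
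2. On $[0,s_2]$, apply $v_1$.
3. For $j\ge1$, choose $v'\in\mathcal F_j$ with $v_j\to_{2j}v'\to_{2j+1}v_{j+1}$. Apply these two joins on $[s_{2j},s_{2j+2}]$.

This uses preview $8L$. If $\gamma^*(w)\le\bar\gamma$, all the sets are nonempty. As in Part 1, $q$ then remains exponentially close to $[0,\rho]$.

If $\mathcal F_{j+1}$ is the first empty set among $\mathcal F_1,\mathcal F_2,\dots$, stop insulin at $s_{2j}$. For $j=0$ this is safe. For $j\ge1$, comparison with $v_j$ bounds any violation of $q\ge0$ by an exponentially small amount until $s_{2j+2}$. Thereafter $x\le\bar u$, so $q$ cannot decrease while negative. Lemma 3 again gives exact safety for every meal. ∎

## VI. Application to Other Models

Smallness of $\eta$ was needed to absorb the nonlinear source $\beta$. For a linear model, only a bound on the duration of saturated inputs is required.

**Corollary 16.** *Replace the normalised glucose equation by its linearisation $\dot q=-Eq+w-G-x$, and measure safety and regret in $q$. Both conclusions of Theorem 15 hold for all $a,c,d>0$, provided that*

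$$0<W-E<\min\{\bar u,U-\bar u\}.$$

*Proof.* The basal input keeps $0\le q\le\mu=(W-E)/E$. The input $0$ eventually drives $q$ above $\mu$ by a fixed margin, and the input $U$ drives it below $0$ by a fixed margin. Saturated intervals therefore have bounded length while $q$ is near $[0,\mu]$.

The crude join has error $O(1/L)$. Rescale time so that saturated intervals are shorter than $\frac14$, and rescale amplitudes so that $|f|,|\dot q|,|\delta_i|\le1$. All the coefficients $\alpha$ are equal, so $\beta=0$ and Proposition 13 needs no smallness condition. Lemma 3 and both algorithms are unchanged.

The proof of Theorem 5 applies with $h$ and the coefficient in (3) replaced by $E$, and with meals $w=\dot q_m+Eq_m+G+x_m$. ∎

## VII. Conclusions and Further Work

The optimal glucose peak depends on distant meals much more strongly than the stability of the model suggests. No safe controller approaches it uniformly faster than $H^{-2}$, and for large pump and meal bounds none approaches it uniformly at all. For small meals or fast insulin the exponent two is exact. In those regimes, knowing an achievable target in advance changes the error from polynomial to exponential.

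These are worst-case asymptotic results. We have not shown that physiological parameters lie in regime (S) or (F), and the meals in Theorem 6 are far outside the physiological range. The controllers establish attainability, but we do not analyse their computational cost.

It remains to locate the meal size at which convergence fails. We also do not know whether the exponential bound for a given target extends to large meals.

## References

[1] C. Townsend and M. M. Seron, "Optimality of unconstrained pulse inputs to the Bergman minimal model," arXiv:1706.06990, 2017.

[2] C. Townsend, M. M. Seron and G. C. Goodwin, "Characterisation of optimal responses to pulse inputs in the Bergman minimal model," arXiv:1703.03134, 2017.

[3] C. Townsend, M. M. Seron and N. Magdelaine, "Optimal responses to constrained bolus inputs to models of T1D," arXiv:2205.04288, 2022.

[4] G. C. Goodwin, A. M. Medioli, D. S. Carrasco, B. R. King and Y. Fu, "A fundamental control limitation for linear positive systems with application to Type 1 diabetes treatment," *Automatica*, vol. 55, 2015.

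[5] G. C. Goodwin, D. S. Carrasco, M. M. Seron and A. M. Medioli, "A fundamental control performance limit for a class of positive nonlinear systems," *Automatica*, vol. 95, 2018.

[6] S. S. Kanderian, S. Weinzimer, G. Voskanyan and G. M. Steil, "Identification of intraday metabolic profiles during closed-loop glucose control in individuals with type 1 diabetes," *J. Diabetes Sci. Technol.*, vol. 3, 2009.

[7] Y. Lin, Y. Hu, G. Qu, T. Li and A. Wierman, "Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

[8] J. Liu and P. Seiler, "Regret of $H_\infty$ preview controllers," arXiv:2602.01420, 2026.

[9] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[10] A. Pinkus, "Best approximations by smooth functions," *J. Approx. Theory*, vol. 33, 1981.

[11] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

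[12] G. Birkhoff and C. de Boor, "Error bounds for spline interpolation," *J. Math. Mech.*, vol. 13, 1964.

[13] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*. Springer, 1987.

[14] Y. Afek and E. Gafni, "Asynchrony from synchrony," arXiv:1203.6096, 2012.
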